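# A complexity classification of dependency graphs for Answer Set Programming with external computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs extend answer set programs with calls to external sources. Their evaluators divide a program into units along its dependency graph. We ask how much such a division can save, and whether recursive parts can be divided too. Consider ground programs under the FLP semantics, and let $G$ record the positive, negative and nonmonotonic external dependencies between units, with arbitrary cycles. Let $e(G)$ be the infimum of all $e$ such that answer set existence is decidable in time $2^{eb}\cdot\mathrm{poly}$, where each unit has at most $b$ atoms and an external call costs one step. We define a width $w=w(G)$ and prove, for every $G$, that $e(G)\le w$ and, under the Exponential Time Hypothesis (ETH), that $e(G)=\Omega(w/(\log^2 w\,\log\log w))$. Thus, under ETH, a class of graphs admits evaluation in time $2^{O(b)}\cdot\mathrm{poly}$ exactly if its width is bounded. The classification rests on a property of positive recursion: units on a positive cycle can check linearly many conditions of bounded size on everything they read, using an arbitrarily small fraction of extra atoms. Under the Strong ETH, a positive ring of $n$ guessing units therefore has exponent exactly $n$. Making one edge of the ring negative lowers the exponent to at most $3$.

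## 1 Introduction

HEX-programs (Eiter et al. 2005) let the rules of an answer set program consult external sources, whose input may depend recursively on their own output. To make evaluation scale, Eiter et al. (2016) divide a program into *evaluation units*, solve the units separately, and join the results along an *evaluation graph*. This graph must be acyclic, so mutually dependent rules always share a unit. Heuristics make the remaining choices, and in experiments these choices change running times by orders of magnitude. As further improvements, the authors propose optimized evaluation plans, projection of intermediate models, and the exchange of learned knowledge between units. The last of these was taken up by Redl (2018).

These proposals raise a common question. *Given the dependencies between the units, what is the best running time that any evaluation method can guarantee?* With $n$ units of $b$ atoms each, exhaustive search visits $2^{nb}$ interpretations. A successful decomposition brings this down to $2^{O(b)}$, the order of the cost of one unit. For constraint satisfaction, the analogous question is answered by treewidth (Grohe 2007; Marx 2010). For logic programs, treewidth is neither necessary nor sufficient. Stratified parts are easy whatever their treewidth, and we shall see that a ring of treewidth two can require exhaustive search.

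We answer the question for ground programs, up to a polylogarithmic factor in the exponent. Our contributions are as follows.

- We assign a *width* to every dependency graph, with no restriction on cycles, negation, disjunction within units, or nonmonotonic external atoms. The width bounds the optimal exponent from above. Under ETH it also bounds it from below, up to a factor $O(\log^2 w\log\log w)$. The lower bound holds for each individual graph and every deterministic algorithm, so it covers projection and learning as well.

- We show that positive recursion defeats decomposition, even for normal programs. The order in which atoms are derived can carry any constant number of bits per atom between the units of a positive cycle. Under the Strong ETH this yields the exact exponent of the positive ring. In contrast, cycles that are closed by default negation can be divided, although an evaluation graph would keep them in one unit.

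- We give a polynomial-time algorithm that builds evaluation plans whose width is within the same polylogarithmic factor of the optimum. It comes from an approximate min-max theorem: whenever the algorithm fails to find a narrow plan, the graph carries a flow along which hard programs can be laid out.

Section 2 fixes the language and the cost measure. Section 3 defines the width and states the classification. Section 4 treats evaluation and plan building, and Section 5 the lower bounds. Related work is discussed in Section 6, and Section 7 concludes. All proofs are in Appendix A.

## 2 Language Overview

### 2.1 Syntax and Semantics

A *(ground HEX-)program* $P$ is a finite set of rules
$$a_1\vee\dots\vee a_k\leftarrow \ell_1,\dots,\ell_m .$$
The $a_i$ are ordinary atoms. Each literal $\ell_j$ is an ordinary or external atom, possibly preceded by $\mathit{not}$. A rule with $k=0$ is a *constraint*. A program is *ordinary* if it has no external atoms, and *normal* if in addition $k\le1$ in all rules.

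An interpretation is a set of ordinary atoms of $P$. The truth value of an external atom is supplied by an oracle and depends only on the atoms over its input predicates. We say that it *reads* these atoms; an ordinary atom reads itself. An external atom may be declared *monotonic*, which guarantees that it stays true when the interpretation grows. A literal is

- *positive*, if it is an ordinary atom or a monotonic external atom;
- *negative*, if it is $\mathit{not}$ followed by a positive literal;
- *mixed*, otherwise.

The FLP-reduct $fP^I$ consists of the rules whose body is true in $I$. An interpretation $I$ is an *answer set* if it is a minimal model of $fP^I$ (Faber et al. 2004).

### 2.2 Dependency Graphs and Their Exponents

**Definition 1 (Dependency graph).** A *dependency graph* $G=(U,E^+,E^-,E^\pm)$ has a finite set $U$ of *units* and sets of *positive*, *negative* and *mixed* edges, where $E^\pm\subseteq E^+\cap E^-$. Loops are allowed. An edge $(u,v)$ means that $u$ may depend on $v$, and $\mathit{preds}(u)=\{v\mid (u,v)\in E^+\cup E^-\}$.

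**Definition 2 (Conforming program).** A program *conforms to $G$ with unit size $b$* if its atoms are partitioned into sets $\mathit{At}(u)$ of size at most $b$, and its rules into sets $P_u$, $u\in U$, such that:

(a) all head atoms of $P_u$ lie in $\mathit{At}(u)$;

(b) if a non-constraint of $P_u$ has a positive (negative, mixed) literal that reads an atom of $\mathit{At}(v)$, then $(u,v)$ is a positive (negative, mixed) edge;

(c) if a rule of $P_u$ has several head atoms, then $(u,u)\in E^\pm$;

(d) the constraints of $P_u$ read only atoms of $u$ and of $\mathit{preds}(u)$.

The partitions are part of the input, and their classes may be empty. We extend $\mathit{At}$, $\mathit{preds}$ and $P_u$ to sets of units by taking unions. The evaluation graphs of Eiter et al. (2016) correspond to the case in which all cycles are loops. Predicate dependency graphs, with one unit per predicate, are a typical cyclic case.

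**Definition 3 (Exponent).** The *exponent* $e(G)$ is the infimum of all $e\ge0$ for which a deterministic algorithm decides answer set existence, for all programs $P$ that conform to $G$ with unit size $b$, in time $2^{eb}\cdot|P|^{O(1)}$. An oracle call counts as one step. The algorithm and the polynomial may depend on $G$ and $e$.

**Example 1 (Ring).** The graph $R_n$, $n\ge3$, has units $u_i$ for $i\in\mathbb Z_n$, a negative loop at each unit, and positive edges $(u_i,u_{i-1})$. Ground instances of the following rules conform to it:
$$\mathit{on}_i(X)\leftarrow \mathit{not}\ \mathit{off}_i(X),\qquad \mathit{off}_i(X)\leftarrow \mathit{not}\ \mathit{on}_i(X),$$
$$\mathit{reach}_i(Y)\leftarrow \mathit{reach}_{i-1}(X),\ \mathit{on}_{i-1}(X).$$
The graph $R_n^-$ is obtained by replacing one positive edge with a negative one.

ETH states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\delta N})$. The Strong ETH (SETH) states that for every $\theta<1$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{\theta N})$ (Impagliazzo and Paturi 2001; Impagliazzo et al. 2001). Logarithms are binary, and we write
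$$\lambda(k)=\log(k+4)\,\log\log(k+4),\qquad L(k)=\lambda(k)\,\log(k+4).$$

## 3 Width and the Classification Theorem

Evaluation has two tasks: finding a candidate, and checking that it is minimal. We measure both with one notion.

### 3.1 Frames and Plans

**Definition 4 (Frame).** A *frame* is a directed graph on a finite set $V$ in which some arcs are *marked*, together with a family of subsets of $V$ called *scopes*. Every vertex lies in a scope, and the ends of every arc lie in a common scope.

Two vertices are *adjacent* if they share a scope, and "connected" always refers to this relation. A *choice cycle* is a directed cycle, possibly a loop, that contains a marked arc.

**Definition 5 (Closure).** A set $K\subseteq V$ is *open* if from each of its vertices a directed path inside $K$, possibly of length zero, leads to a choice cycle inside $K$. Unions of open sets are open. The *closure* $\mathit{cl}(S)$ is the complement of the largest open set disjoint from $S$.

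Intuitively, choice cycles are the only sources of alternatives. Once the atoms of $S$ are known, those of $\mathit{cl}(S)$ can be computed.

**Definition 6 (Plan).** A *plan* for a frame is a tree whose nodes $t$ carry a *bag* $B_t\subseteq V$ and a *guard* $S_t\subseteq V$ such that

(a) every scope is contained in a bag;

(b) the nodes whose bags contain a given vertex form a subtree;

(c) $B_t\subseteq\mathit{cl}(S_t)$ for all $t$.

The *width* of the plan is $\max_t|S_t|$. The width of the frame is the least width of a plan.

### 3.2 Guess and Check Frames

A *component* of $G$ is a strongly connected component of $(U,E^+)$. It is *recursive* if it contains a positive edge. Its *scope* is $\mathit{sc}(C)=C\cup\mathit{preds}(C)$. A unit $v\in C$ is *exposed* if $(u,v)\in E^\pm$ for some $u\in C$.

**Definition 7 (Width of a dependency graph).**

- The *guess frame* of $G$ has vertices $U$ and arcs $E^+\cup E^-$, of which those in $E^-$ are marked. Its scopes are the scopes of the components.
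- The *check frame* of a component $C$ has vertices $C$. Its arcs are the positive edges inside $C$, which are unmarked, and a marked loop at each exposed unit. Its scopes are the sets $\{u\}\cup\{v\in C\mid(u,v)\in E^+\}$ for $u\in C$.

Let $w_g(G)$ be the width of the guess frame and $w_c(G)$ the largest width of a check frame. The *width* of $G$ is $w(G)=w_g(G)+w_c(G)$.

**Example 2 (ctd.).** In the guess frames of $R_n$ and $R_n^-$ we have $\mathit{cl}(S)=S$. No unit is exposed, so $w_c=0$. The graph $R_n$ has a single component, hence $w(R_n)=n$. The scopes of $R_n^-$ are the pairs of consecutive units, hence $w(R_n^-)=3$.

**Example 3.** Take a $k\times k$ grid, $k\ge2$, in which $(i,j)$ depends on $(i-1,j)$ and $(i,j-1)$, and let $(1,1)$ depend on $(k,k)$. If this last edge is negative and the others are positive, the width is $1$, since every cycle passes through $(1,1)$. If all edges are mixed, then still $w_g=1$. But now every unit is exposed, and $w_c>k$ because the grid has treewidth $k$.

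### 3.3 The Classification

**Theorem 1 (Classification Theorem).**

(a) $e(G)\le w(G)$ for every dependency graph $G$.

(b) If ETH holds, there is a constant $\alpha>0$ such that $e(G)\ge\alpha\, w(G)/L(w(G))$ for every dependency graph $G$.

Part (b) holds already for normal programs if $G$ has no mixed edges, and for ordinary programs if all mixed edges are loops. In general, one fixed external predicate, which compares two truth values, suffices.

**Corollary 1 (Dichotomy).** Assume ETH, and let $\mathcal G$ be any class of dependency graphs. Given $G\in\mathcal G$ and a program $P$ conforming to it with unit size $b$, answer set existence is decidable in time $2^{O(b)}(|P|+|G|)^{O(1)}$ if and only if $\mathcal G$ has bounded width.

For a single component we obtain a sharper bound. Let $\tau(G)$ be the least number of units that meet all choice cycles of the guess frame. Let $\tau^*(G)$ be its fractional version: the least total weight of nonnegative weights on the units that give each such cycle weight at least $1$.

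**Theorem 2.** Let $G$ have a single component and no mixed edges. Then $e(G)\le\tau(G)$. If SETH holds, then $e(G)\ge\tau^*(G)$, already for normal programs.

**Example 4 (ctd.).** We have $\tau(R_n)=\tau^*(R_n)=n$. Thus $e(R_n)=n$ under SETH, whereas $e(R_n^-)\le3$.

## 4 Decomposition and Evaluation Techniques

### 4.1 Answer Set Building

Let $P$ conform to $G$, let $C$ be a component, and let $I$ satisfy $P_C$. A *witness for $C$* is an interpretation $J\subsetneq I$ with $I\setminus J\subseteq\mathit{At}(C)$ that satisfies $f(P_C)^I$. Whether $I$ satisfies $P_C$, and whether a witness exists, depend only on the atoms of $\mathit{sc}(C)$. The following is a variant of the componentwise minimality check of Eiter et al. (2014).

**Proposition 1.** A model $I$ of $P$ is an answer set if and only if no component has a witness.

The next proposition explains the closures in the two kinds of frames.

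**Proposition 2.** There are polynomial-time procedures with the following properties.

(a) Given $S\subseteq U$ and $I\cap\mathit{At}(S)$ for an answer set $I$, the first returns $I\cap\mathit{At}(\mathit{cl}(S))$. Here the closure is taken in the guess frame.

(b) Given $S\subseteq C$, an interpretation $I$ satisfying $P_C$, and $J\cap\mathit{At}(S)$ for a subset-minimal witness $J$ for $C$, the second returns $J\cap\mathit{At}(\mathit{cl}(S))$. Here the closure is taken in the check frame of $C$.

Evaluation along a plan thus needs one table per bag, with at most one row per interpretation of the guard. Rows that violate a rule or have a witness are deleted, and the tables are joined along the tree. The search for a witness uses the same method on a plan for the check frame.

**Theorem 3.** Let $P$ conform to $G$ with unit size $b$. Given a plan of width $k_g$ for the guess frame and plans of width at most $k_c$ for the check frames, the answer sets of $P$ can be counted in time $2^{(k_g+k_c)b}$ times a polynomial in the input size. After preprocessing within the same bound, they can be enumerated with polynomial delay.

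### 4.2 Plan Building

We next describe what obstructs a narrow plan. A *connector* in a frame is a nonempty set that is both open and connected.

**Definition 8 (Flow).** A *flow* on a set $W\subseteq V$ of $m\ge1$ *terminals* assigns to each $(s,t)\in W^2$ a rational probability distribution $\mu_{st}$ on the connectors that contain $s$ and $t$. Its *congestion* is
$$\max_{v\in V}\ \frac1{m^2}\sum_{s,t\in W}\ \Pr_{K\sim\mu_{st}}[v\in K].$$

Unlike a path in an ordinary flow, a connector must also contain the choice cycles that supply its vertices. These cycles count towards the congestion.

**Theorem 4 (Plans or flows).** There are a constant $c$ and a polynomial-time algorithm that, given a frame and an integer $k\ge1$, either returns a plan of width at most $3k+1$ or fails. If it fails, the frame has a flow of congestion at most $cL(k)/k$. Conversely, a frame with a flow of congestion $\gamma$ has width at least $1/(2\gamma)$.

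**Corollary 2.** For every frame of width $w$, a plan of width $O(wL(w))$ can be computed in polynomial time. If $w\ge1$, the frame has a flow of congestion $O(L(w)/w)$.

## 5 Lower Bounds

In this section $G$ is fixed, and additive constants may depend on it.

### 5.1 Communication inside a Component

A *register of order $r$* is a set of $2r$ atoms of one unit, indexed by $1,\dots,2r$. Its *values* are the $r$-element sets of indices. It *holds* the value $a$ if exactly the atoms indexed by $a$ are true.

The *positive test* for $a$ consists of the atoms indexed by $a$. The *negative test* consists of the other $r$ atoms under $\mathit{not}$. If the register holds a value, then either test is true exactly when this value is $a$. A register can therefore be read along an edge of either sign.

**Proposition 3.** Let $K$ be open in the guess frame and let $r\ge1$. There is a normal program conforming to $G$, whose atoms form one register of order $r$ in each unit of $K$, such that

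(a) in every answer set, every register holds a value;

(b) for every value, there is an answer set in which all registers hold it.

The guess frame treats any two units in the scope of a component as adjacent, however far apart they are in $G$. The next theorem justifies this.

**Theorem 5 (Communication Theorem).** Fix $G$, integers $r,h\ge1$ and $\varepsilon>0$. Let $P$ be a normal program conforming to $G$, with designated registers of order $r$ that hold values in every answer set. Let $N$ *conditions* be given, each a relation on at most $h$ of these registers that lie in the scope of one component. In polynomial time, $P$ can be extended to a normal program $P'$ conforming to $G$ such that

(a) each unit receives at most $\varepsilon N+O(1)$ new atoms;

(b) $P'$ has an answer set if and only if some answer set of $P$ meets all conditions.

Copying the registers to one unit would cost a fixed number of atoms per condition. Instead, each unit sends a sequence of long messages, and spends two atoms on each. It chooses them so that the indices of all atoms it has derived so far add up to the current message. This is how a write-once memory is reused (Rivest and Shamir 1982). A positive rule cannot test that an atom is absent, so the receiver could misread a proper subset of the derived atoms. Recursion prevents this: the next two atoms are derived only after the current message has been accepted.

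### 5.2 From Flows to Hard Programs

Call a CNF formula *sparse* if each clause has between one and three literals and each variable occurs between one and three times.

**Proposition 4.** Fix a frame with a flow of congestion $\gamma$. Given a sparse formula with $M$ literal occurrences, one can compute in polynomial time a connector $K_x$ for each variable $x$ and a *site* in $V$ for each clause, such that

(a) the site of a clause lies in $K_x$ for all its variables $x$;

(b) every vertex lies in $K_x$ for at most $2\gamma M+O(1)$ variables $x$.

In the guess frame, $K_x$ carries the value of $x$ in an answer set. In a check frame, it carries that value in a witness.

**Theorem 6.** If ETH holds, there is a constant $\beta>0$, independent of $G$, such that $e(G)\ge\beta/\gamma$ whenever the guess frame or a check frame of $G$ has a flow of congestion $\gamma$.

## 6 Related Work and Discussion

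### 6.1 Related Work

*Modularity.* Splitting sets (Lifschitz and Turner 1994) and evaluation graphs (Eiter et al. 2016) divide a program acyclically. The module theorem of Janhunen et al. (2009) allows negative recursion between modules, and excludes positive recursion for semantic reasons. Theorems 2 and 5 give a computational reason for the same boundary. It applies whatever additional information the modules exchange.

*Structural parameters of programs.* Programs of bounded treewidth are tractable (Jakl et al. 2009). Hecher (2022) showed that under ETH normal programs of treewidth $k$ cannot be solved in time $2^{o(k\log k)}\cdot\mathrm{poly}$, and Fandinno and Hecher (2021) studied the role of cycle length. That derivation orders carry more information than truth values is thus known. Those bounds concern the worst program of a given treewidth, while Theorems 1 and 5 apply to every prescribed graph of units. Guessing a few atoms and evaluating a stratified remainder is the method of Ben-Eliyahu (1996) and of backdoors (Fichte and Szeider 2015). It gives the upper bound in Theorem 2.

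*Functional dependencies.* Measuring a bag by a set that determines it is the idea of closure tree-width (Adler 2008). Causal treewidth (Darwiche 2022) also exploits determinism to get below treewidth. Definition 6 adapts Adler's idea to a closure that includes least fixpoints. The main additions here are the treatment of minimality and the lower bound for cyclic graphs.

*Lower bounds from flows.* Marx (2010) proved that under ETH a constraint graph of treewidth $k$ has exponent $\Omega(k/\log k)$; see also Curticapean et al. (2024). Proposition 4 follows their routing method. The proof of Theorem 4 combines region growing (Leighton and Rao 1999), the separator recursion of Robertson and Seymour (1995), and the rounding of feedback sets (Seymour 1995; Even et al. 1998). Its auxiliary graph resembles the one used for trek separation (Sullivant et al. 2010). The new step extracts a fractional feedback set for a separator from the dual of the flow problem. The programs for check frames use saturation (Eiter and Gottlob 1995) and the power of non-convex atoms (Alviano and Faber 2013).

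### 6.2 Limits of the Results

The exponent is a worst case over all programs with a given graph. Particular programs may be much easier, for instance through learning. The results concern ground programs, so they do not measure the cost of grounding or value invention.

Removing the factor $L$ entirely would prove Marx's conjecture that constraint graphs of treewidth $k$ have exponent $\Omega(k)$. Indeed, given a graph $H$, take a unit with a negative loop for each vertex, and for each edge a unit that depends on its two ends. The width exceeds the treewidth of $H$, and conforming programs translate in time $2^{2b}\cdot\mathrm{poly}$ into constraint problems on $H$ with domain size $2^b$.

## 7 Conclusion

Under ETH, we have characterized the classes of dependency graphs on which ground HEX-programs can be evaluated in time singly exponential in the unit size. One method, with plans computed in polynomial time, attains the optimal exponent of every graph up to a polylogarithmic factor. The kinds of recursion play different roles. Negative cycles create choices, positive cycles tie together everything that a component reads, and mixed edges inside a component add a second search for the minimality check.

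### 7.1 Outlook

It remains open whether the factor $L(w)$ can be lowered to $O(\log w)$, and where $e(G)$ lies between $\tau^*(G)$ and $\tau(G)$ in Theorem 2. It would also be useful to measure a unit by the atoms that occur in one answer set. With value invention, these can be far fewer than the atoms in its grounding.

## Appendix A: Proofs

By definition, $\mathit{cl}$ is monotone, $S\subseteq\mathit{cl}(S)$, and an open set that avoids $S$ avoids $\mathit{cl}(S)$. A vertex lies outside $\mathit{cl}(S)$ exactly if it reaches a choice cycle after $S$ is deleted, so closures are computable in polynomial time. The *regions of $S$* are the maximal connected subsets of $V\setminus\mathit{cl}(S)$.

**Lemma 1.** In every frame:

(a) The set $\mathit{cl}(S)\setminus S$ contains no choice cycle, and every arc that starts in it ends in $\mathit{cl}(S)$.

(b) If $D$ is a region of $S$ and $W\subseteq V$, then $D\cap\mathit{cl}(W)\subseteq\mathit{cl}(S\cup(W\cap D))$.

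*Proof.* (a) A choice cycle is open, so if it avoids $S$ it avoids $\mathit{cl}(S)$. If $u\notin S$ has an arc into the open set $V\setminus\mathit{cl}(S)$, then adding $u$ keeps this set open, so $u\notin\mathit{cl}(S)$.

(b) Let $v\in D\setminus\mathit{cl}(S\cup(W\cap D))$. A path leads from $v$ to a choice cycle, and both avoid $S\cup(W\cap D)$. Together they form a connector that avoids $S$, and which therefore lies in $D$. So it avoids $W$, and $v\notin\mathit{cl}(W)$. ∎

### A.1 Answer Set Building

We use the following observation. If $I$ is a model of $P$, every rule of $fP^I$ has a head atom in $I$. Hence:

(∗) If $J$ differs from $I$ only on $\mathit{At}(Q)$, where $Q\subseteq U$, then $J$ satisfies all rules of $fP^I$ outside $P_Q$.

**Proof of Proposition 1.** By (∗), a witness is a model of $fP^I$ smaller than $I$.

Conversely, let $J\subsetneq I$ be a model of $fP^I$. Choose a component $C$ such that $J$ differs from $I$ on $C$, but on no other component reachable from $C$ along positive edges. Let $J'$ agree with $J$ on $\mathit{At}(C)$ and with $I$ elsewhere.

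Consider a rule of $f(P_C)^I$ whose body is true in $J'$. Its negative literals are true in $I$, hence in $J$. Its other literals read only along positive edges, where $J$ and $J'$ agree. So its body is true in $J$, and it has a head atom in $J\cap\mathit{At}(C)\subseteq J'$. Thus $J'$ is a witness. ∎

**Proof of Proposition 2.** In both parts let $R=\mathit{cl}(S)\setminus S$.

(a) Consider the subgraph of the guess frame induced by $R$, and process its maximal strongly connected sets $Q$, predecessors first. By Lemma 1(a), $Q$ contains no negative edge, and hence no mixed edge. So the non-constraints of $P_Q$ have one head atom, and those of their literals that read $\mathit{At}(Q)$ are positive. By the same lemma, all other atoms they read belong to $S$ or to sets processed earlier.

Fix these other atoms as in $I$, and compute by iteration the least subset $\Lambda$ of $\mathit{At}(Q)$ closed under these rules. As $I$ is a model, $\Lambda\subseteq I$. Replacing $I\cap\mathit{At}(Q)$ by $\Lambda$ gives a model of $fP^I$ by (∗). By minimality, $\Lambda=I\cap\mathit{At}(Q)$.

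(b) Let $\Pi$ be $f(P_C)^I$ with all negative literals deleted. These literals are true in all subsets of $I$, so the deletion does not change the witnesses. The program $\Pi$ has no constraints. By Lemma 1(a), $R$ contains no exposed unit. So the rules of $\Pi$ that belong to $R$ have one head atom, and every literal of $\Pi$ that reads $\mathit{At}(R)$ is positive.

Let $\Lambda$ be the least subset of $\mathit{At}(R)$ closed under the rules of $\Pi$ that belong to $R$, with all other atoms fixed as in $J$. By Lemma 1(a), $\Lambda$ can be computed from $I$ and $J\cap\mathit{At}(S)$. Also $\Lambda\subseteq J$.

Let $J'$ result from $J$ by replacing $J\cap\mathit{At}(R)$ with $\Lambda$. It satisfies the rules that belong to $R$. If any other rule of $\Pi$ has a body true in $J'$, this body is true in $J$. The rule then has a head atom in $J\setminus\mathit{At}(R)\subseteq J'$. So $J'$ is a witness, and $J'=J$ by minimality. ∎

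**Proof of Theorem 3.** Suppose that each bag of a plan has a table of at most $T$ distinct interpretations of its atoms. Call an interpretation *compatible* if its restriction to each bag is in the table. Standard dynamic programming on the tree (Yannakakis 1981) counts the compatible interpretations in time $T\cdot\mathrm{poly}$, and then enumerates them with polynomial delay.

First let $C$ be a component and $I$ an interpretation of $\mathit{At}(\mathit{sc}(C))$ that satisfies $P_C$. For each bag of the check plan, with guard $S$, apply the procedure of Proposition 2(b) to all subsets of $I\cap\mathit{At}(S)$, and restrict the results to the bag. All rows are subsets of $I$. For each $u\in C$, choose a bag that contains the scope of $u$ in the check frame, and delete the rows that violate a rule of $\Pi$ belonging to $u$.

Every compatible interpretation, extended by $I$ outside $C$, equals $I$ or is a witness. Every minimal witness is compatible. Enumerating at most two compatible interpretations therefore decides whether a witness exists, in time $2^{k_cb}\cdot\mathrm{poly}$.

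Now fill the tables of the guess plan in the same way, using Proposition 2(a) on all subsets of $\mathit{At}(S)$. Each table has at most $2^{k_gb}$ rows. For each component $C$, choose a bag containing $\mathit{sc}(C)$, and delete the rows that violate $P_C$ or have a witness for $C$. By Propositions 1 and 2(a), the compatible interpretations are exactly the answer sets. ∎

### A.2 Plan Building

We use the following result on subset feedback sets by Even et al. (1998), which extends Seymour (1995).

> There are a constant $c_0\ge1$ and a polynomial-time algorithm for the following task. Given a directed graph with distinguished vertices, let $x$ be the least total weight of nonnegative vertex weights under which every cycle through a distinguished vertex weighs at least $1$. Find at most $c_0\,x\,\lambda(x)$ vertices that meet all these cycles.

The result applies to choice cycles. Subdivide each marked arc by a distinguished vertex, and replace any such vertex in the output by the start of its arc.

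The next lemma is the region growing argument of Leighton and Rao (1999).

**Lemma 2.** Let $d$ be a pseudometric on a set $W$ of $m\ge2$ points, with $\Delta=m^{-2}\sum_{s,t}d(s,t)>0$. One can find in polynomial time a nonempty $Y\subseteq W$ with
$$\sum_{s,t\in W}|d(s,Y)-d(t,Y)|\ \ge\ \frac{m^2\Delta}{256\log m}.$$

*Proof.* Suppose that some ball $Y$ of radius $\Delta/4$ has at least $m/4$ points. Since $d(s,t)\le d(s,Y)+d(t,Y)+\Delta/2$, the mean of $d(s,Y)$ is at least $\Delta/4$. The pairs with $t\in Y$ then contribute at least $m^2\Delta/16$.

Otherwise put $\eta=\Delta/(4\log m)$. While points remain, pick one of them. Let $B_i$ be the set of remaining points within distance $i\eta$ of it, and take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$. Then $i\le\log m$. Call $B_i$ a cluster, and delete $B_{i+1}$.

The clusters contain at least $m/2$ points in total. Each has fewer than $m/4$ points, and any two are at distance more than $\eta$. Let $Y$ be a minimal union of clusters with at least $m/8$ points. Then $|Y|<3m/8$, so the other clusters have more than $m/8$ points. The sum is thus at least $m^2\eta/64$. ∎

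**Lemma 3 (Cut lemma).** There are a constant $c_1$ and a polynomial-time algorithm that, given a frame and a set $W$ of $m\ge2$ vertices, does one of the following:

(i) it reports correctly that there is a flow on $W$ of congestion at most $c_1L(m)/m$;

(ii) it returns $X\subseteq W$ and $S\subseteq V$ with $1\le|X|\le m/2$ and $|S|\le|X|/3$, such that no region of $S$ meets both $X$ and $W\setminus X$.

*Proof.* If $W$ is not contained in one region of $\emptyset$, then (ii) holds with $S=\emptyset$. Take for $X$ a single terminal in $\mathit{cl}(\emptyset)$ if there is one, and otherwise a smallest nonempty intersection of $W$ with a region. So assume that $W$ lies in one region of $\emptyset$.

*Step 1: the auxiliary graph.* Form a directed multigraph with nodes $v^\downarrow$ and $v^\uparrow$ for $v\in V$, and the following arcs:

- $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$ for each arc $(u,v)$ of the frame;
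- a *turn* $v^\downarrow\to v^\uparrow$ for each closed directed walk through $v$ that uses a marked arc and has at most $2|V|$ arcs;
- $u^\uparrow\to v^\downarrow$ whenever $u$ and $v$ are equal or adjacent.

The *support* of a path consists of the vertices underlying its nodes and the vertices on the closed walks of its turns. A path from $s^\downarrow$ to $t^\uparrow$ is a sequence of pieces, each of which descends, turns and ascends. Within the support, every vertex of a piece reaches the closed walk of its turn, and this walk contains a choice cycle. Hence the support is a connector containing $s$ and $t$.

Such a path exists for all $s,t\in W$. Indeed, for $v\notin\mathit{cl}(\emptyset)$ we get from $v^\downarrow$ to $v^\uparrow$ by turning at a choice cycle, and $W$ lies in a connected set of such vertices.

*Step 2: duality.* Let $y_v\ge0$ be weights with $\sum_v y_v=1$. The *length* of a path is the sum of $y$ over its nodes and over the closed walks of its turns, with multiplicities. For distinct $s,t\in W$, let $d(s,t)$ be the least length of a path from $s^\downarrow$ to $t^\uparrow$, and put $d(s,s)=0$. Reversing all arcs and exchanging $\downarrow$ with $\uparrow$ maps the auxiliary graph to itself, so $d$ is symmetric. The arcs $v^\uparrow\to v^\downarrow$ give the triangle inequality.

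Choose $y$ to maximize the mean of $d(s,t)$ over $s\ne t$, and let $\gamma$ be the maximum. This is a linear program whose separation problem is solved by shortest paths, which also give the cheapest turn at each vertex. So $y$ can be found in polynomial time.

By the minimax theorem, there are rational distributions on paths, one for each pair $s\neq t$, such that for a uniformly random such pair every vertex has expected multiplicity at most $\gamma$. Let $\mu_{st}$ be the distribution of the support, and let $\mu_{ss}$ be the average of $\mu_{st}$ over $t\ne s$. This is a flow of congestion at most $\gamma$. If $\gamma\le c_1L(m)/m$, report (i). From now on assume $\gamma>c_1L(m)/m$.

*Step 3: level sets.* Take $Y$ from Lemma 2, noting that $\Delta\ge\gamma/2$. For $\rho\ge0$ let
$$Y_\rho=\{t\in W\mid d(t,Y)\le\rho\},\qquad a(\rho)=\min(|Y_\rho|,\,m-|Y_\rho|).$$
The sum in Lemma 2 equals $\int_0^\infty2|Y_\rho|(m-|Y_\rho|)\,d\rho$, which is at most $2m\int_0^\infty a(\rho)\,d\rho$. Hence
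$$\int_0^\infty a(\rho)\,d\rho\ \ge\ \frac{m\gamma}{1024\log m}\ >\ \frac{c_1\lambda(m)}{1024}.\tag{1}$$

Consider paths that start at a node $s^\downarrow$ with $s\in Y$. Let $\mathit{lo}(v)$ be the least length of such a path to $v^\downarrow$, not counting its last node. Let $\mathit{hi}(v)$ be the least length of such a path to $v^\uparrow$. Both may be infinite. We have $\mathit{lo}=0$ on $Y$, and $\mathit{hi}(t)=d(t,Y)$ for $t\in W\setminus Y$. The arcs of the auxiliary graph give
$$\mathit{lo}(v)\le\mathit{lo}(u)+y_u\ \text{ and }\ \mathit{hi}(u)\le\mathit{hi}(v)+y_u\quad\text{for each arc }(u,v),\tag{2}$$
$$\mathit{hi}(v)\le\mathit{lo}(v)+2y_v+y(Z)\quad\text{for each choice cycle }Z\text{ through }v,\tag{3}$$
$$\mathit{lo}(v)\le\mathit{hi}(u)\quad\text{for equal or adjacent }u,v.\tag{4}$$
Define
$$T_\rho=\{v\mid \mathit{lo}(v)\le\rho<\mathit{hi}(v)\},\qquad T'_\rho=\{v\mid \mathit{lo}(v)+y_v\le\rho<\mathit{hi}(v)-y_v\}.$$
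By (4), the complement of $T_\rho$ is the disjoint union of $\{\mathit{hi}\le\rho\}$ and $\{\mathit{lo}>\rho\}$, and no vertex of the first set is adjacent to one of the second. The first set avoids $W\setminus Y_\rho$, and the second avoids $Y_\rho$. Thus $T_\rho$ separates $Y_\rho$ from $W\setminus Y_\rho$. It remains to find a $\rho$ for which $T_\rho$ has a small guard.

*Step 4: a fractional feedback set.* Let $\ell_v$ be the length of the interval $\{\rho\mid v\in T'_\rho\}$. Put $z_v=y_v/\ell_v$ if $0<\ell_v<\infty$, and $z_v=0$ otherwise. If a choice cycle $Z$ lies in some $T'_\rho$, then (3) gives $0<\ell_v\le y(Z)$ for all $v\in Z$. Therefore $z(Z)\ge1$.

Let $\kappa(\rho)=|T_\rho\setminus T'_\rho|+z(T'_\rho)$. A vertex $v$ contributes at most $2y_v$ to the integral of the first term, and at most $y_v$ to that of the second. So $\int_0^\infty\kappa(\rho)\,d\rho\le3$. By (1), some $\rho$ satisfies $a(\rho)\ge1$ and
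$$\kappa(\rho)\le\frac{3072\,a(\rho)}{c_1\lambda(m)}.$$
Both functions have polynomially many breakpoints, so we can find such a $\rho$.

*Step 5: rounding.* Set $c_1=9216\,c_0$; then $\kappa(\rho)\le m$. The result of Even et al. yields a set $F$ of at most $c_0\lambda(m)\,z(T'_\rho)$ vertices that meets all choice cycles inside $T'_\rho$. Let $S=(T_\rho\setminus T'_\rho)\cup F$. Then $|S|\le c_0\lambda(m)\kappa(\rho)\le a(\rho)/3$.

By (2), every arc that starts in $T'_\rho$ ends in $T_\rho$. A directed walk that starts in $T_\rho$ and avoids $S$ therefore stays in $T'_\rho\setminus F$, where there is no choice cycle. So $T_\rho\subseteq\mathit{cl}(S)$. Now (ii) holds with $X$ the smaller of $Y_\rho$ and $W\setminus Y_\rho$. ∎

**Proof of Theorem 4.** *Separators.* Given $W$ with $|W|\le2k+1$, we find $S$ with $|S|\le k$ such that each region of $S$ contains at most $k$ vertices of $W$.

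Start with $W_0=W$. While $|W_i|>k$, apply Lemma 3 to $W_i$. In case (i) the algorithm fails. As $k<|W_i|\le2k+1$, the flow then has congestion $O(L(k)/k)$. In case (ii) we obtain $X_i$ and $S_i$, and set $W_{i+1}=W_i\setminus X_i$.

Let $S$ be the union of the $S_i$. Then $|S|\le(2k+1)/3\le k$. A region of $S$ lies inside a region of each $S_i$. Its intersection with $W$ is therefore contained in a single $X_i$ or in the last $W_i$, and all these sets have size at most $k$.

*Recursion.* Let $N(Z)$ be the set of vertices outside $Z$ that are adjacent to $Z$. The recursive procedure receives a nonempty connected set $Z$ and a set $W$ with $|W|\le2k$ and $N(Z)\subseteq\mathit{cl}(W)$. It builds a tree with bags inside $Z\cup N(Z)$ that covers all scopes meeting $Z$, and whose root bag contains $N(Z)$.

Add one vertex of $Z$ to $W$, obtaining $W'$, and compute a separator $S$ for $W'$ as above. The root gets the guard $W'\cup S$, of size at most $3k+1$, and the bag
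$$B=N(Z)\cup\bigl(Z\cap\mathit{cl}(W'\cup S)\bigr).$$
Each maximal connected subset $Z'$ of $Z\setminus B$ lies in a region $D$ of $S$. We have $N(Z')\subseteq B\subseteq\mathit{cl}(W'\cup S)$ and $N(Z')\subseteq\mathit{cl}(S)\cup D$. Lemma 1(b) gives $N(Z')\subseteq\mathit{cl}(S\cup(W'\cap D))$. The set $S\cup(W'\cap D)$ has size at most $2k$, so we recurse on $Z'$ with it and attach the result to the root.

A scope that meets $Z$ lies in $B$ or meets some $Z'$, so it is covered. The bags built for $Z'$ share with the other bags only vertices of $N(Z')$, which lie in $B$ and in the root bag for $Z'$. This gives Definition 6(b). Each call removes a vertex from its set $Z$, so there are at most $|V|$ calls. We start with $W=\emptyset$ on each maximal connected subset of $V$, and link the resulting trees.

*The converse.* Take a flow on $m$ terminals and any plan. As in every tree decomposition, some bag $B$ leaves at most $m/2$ terminals in each connected subset of $V\setminus B$. So for at least half of the pairs $(s,t)$, every connector containing $s$ and $t$ meets $B$. Being open, it then meets the guard $S$ of $B$. Hence $|S|\gamma\ge1/2$. ∎

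**Proof of Corollary 2.** If $\mathit{cl}(\emptyset)=V$, a single bag with an empty guard is a plan of width $0$. Otherwise $w\ge1$, and we run the algorithm for $k=1,2,\dots$ until it succeeds. Failure at $k$ implies $k\le2c\,wL(k)$. This gives first $k=O(w^2)$, and then $k=O(wL(w))$.

If $1\le w\le4$, one choice cycle gives a flow on a single terminal with congestion $1$. If $w\ge5$, the algorithm must fail for $k=\lfloor(w-2)/3\rfloor$, which gives the required flow. ∎

### A.3 Lower Bounds

**Proof of Proposition 3.** Take a maximal family of vertex-disjoint choice cycles in $K$. Every choice cycle in $K$ meets this family, so every vertex of $K$ reaches it. Give each $u\in K$ a *parent arc* $(u,v)$ inside $K$. It is the arc of its cycle if $u$ lies on the family, and otherwise the first arc of a shortest path in $K$ to the family. Following parent arcs from any vertex, one eventually traverses a marked arc.

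For each $u$, each value $a$ and each $i\in a$, add a rule that derives atom $i$ of the register of $u$ from the test for $a$ at the parent. Use the negative test if the parent arc is marked, and the positive test otherwise. Add constraints that force every register to hold a value. This gives (a).

For (b), let all registers hold $a$ in $I$. Then $I$ is a model. Let $J\subseteq I$ be a model of the reduct. The negative tests for $a$ are true in $J$, so $J$ agrees with $I$ at every unit with a marked parent arc. By induction along the unmarked parent arcs, $J=I$. ∎

In a recursive component $C$ we can use *shared atoms*. A shared atom $p$ has a copy $p^u$ in every $u\in C$, and a rule $p^u\leftarrow p^v$ for every positive edge $(u,v)$ inside $C$. In a non-constraint placed in $u$, the atom $p$ stands for $p^u$ in the head. In the body it stands for $p^v$, where $v\in C$ is a fixed unit with $(u,v)\in E^+$. In a constraint it stands for $p^u$. By strong connectivity, a model of the copy rules contains all copies or none. So every unit of $C$ can derive $p$ and read it positively, at the cost of one atom per unit.

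**Proof of Theorem 5.** We treat each component $C$ separately, and put its new atoms into $C$. If $C$ is not recursive, it is a single unit, and constraints in this unit exclude the forbidden tuples of values.

Let $C$ be recursive. Then $\mathit{sc}(C)=\mathit{preds}(C)$. So we can assign to each register in the scope a *reader* $u\in C$ that has an edge to the unit of the register. The reader uses a test whose sign this edge permits.

*Batches and blocks.* Identify the $q=\binom{2r}{r}$ values with the digits $0,\dots,q-1$. Put
$$\ell=\lceil(4|C|+2)/\varepsilon\rceil,\qquad\sigma=q^{h\ell}.$$
By repeating arguments and conditions, we may assume that each condition has $h$ arguments, and that the conditions for $C$ form *blocks* of $\sigma$ *batches* of $\ell$ conditions each. This adds $O(1)$ conditions. We describe the rules for one block.

The values of the $h\ell$ arguments in batch $t$ are the base-$q$ digits of a number $n_t<\sigma$. Let $n_t^u$ be obtained by setting to zero all digits whose reader is not $u$. Then $n_t=\sum_{u\in C}n_t^u$. The numbers $n_1^u,\dots,n_\sigma^u$ depend only on the assignment $\pi$ of values to those registers of the block whose reader is $u$.

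*The code.* For each $u$ and $\pi$, choose sets $\emptyset=T_0^{u,\pi}\subset T_1^{u,\pi}\subset\dots\subset T_\sigma^{u,\pi}\subseteq\mathbb Z_{4\sigma}$ with
$$|T_t^{u,\pi}|=2t,\qquad\sum_{i\in T_t^{u,\pi}}i\equiv n_t^u\pmod{4\sigma}\qquad(1\le t\le\sigma).$$
Step $t$ needs two distinct unused elements $i$ and $j-i$ with a prescribed sum $j$. At most $2(2t-2)+2<4\sigma$ choices of $i$ are excluded, so they exist.

*The rules.* Use shared atoms $\mathit{tok}(u,i)$ for $u\in C$ and $i\in\mathbb Z_{4\sigma}$, and $\mathit{ack}(t)$ for $0\le t\le\sigma$. Add the fact $\mathit{ack}(0)$ and the constraint $\leftarrow\mathit{not}\ \mathit{ack}(\sigma)$. For all $u$, $\pi$, $1\le t\le\sigma$ and $i\in T_t^{u,\pi}$, place in $u$ the rule
$$\mathit{tok}(u,i)\leftarrow\mathit{ack}(t-1),\ \text{the tests for }\pi.\tag{5}$$
Call a family $(T^u)_{u\in C}$ of $2t$-element subsets of $\mathbb Z_{4\sigma}$ *$t$-good* if the sum of all elements of all its sets, modulo $4\sigma$, is a number below $\sigma$ whose digits meet the conditions of batch $t$. For all $1\le t\le\sigma$ and all $t$-good families, place in any unit of $C$ the rule
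$$\mathit{ack}(t)\leftarrow\mathit{ack}(t-1),\ \{\mathit{tok}(u,i)\mid u\in C,\ i\in T^u\}.\tag{6}$$
A block has a constant number of rules. For its $\ell\sigma$ conditions it uses $4\sigma|C|+\sigma+1\le\varepsilon\ell\sigma$ atoms per unit. This proves (a) and the time bound.

*Correctness.* The old atoms form a splitting set (Lifschitz and Turner 1994), and the new non-constraints negate only old atoms. So the answer sets of $P'$ arise from answer sets $I$ of $P$ by adding the least set closed under the new rules, provided that the new constraints hold. Fix $I$. For each $u$, the tests of exactly one assignment $\pi_u$ are true.

If all conditions of the block hold, the family $(T_t^{u,\pi_u})_u$ is $t$-good for every $t$. Rules (5) and (6) then derive $\mathit{ack}(1),\dots,\mathit{ack}(\sigma)$ in turn.

Suppose instead that a condition of batch $t$ fails. Consider the set consisting of $\mathit{ack}(0),\dots,\mathit{ack}(t-1)$ and all $\mathit{tok}(u,i)$ with $i\in T_t^{u,\pi_u}$. It is closed under (5). It has exactly $2t$ atoms $\mathit{tok}(u,\cdot)$ for each $u$. So the only family that could trigger (6) for $t$ is $(T_t^{u,\pi_u})_u$, which is not $t$-good. Instances of (6) for later batches lack their $\mathit{ack}$ premise. The set is thus closed under (6) as well, and $\mathit{ack}(\sigma)$ is not derived. This proves (b). ∎

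**Proof of Proposition 4.** Distribute the variables over the $m$ terminals so that each terminal receives at most $M/m+3$ occurrences. Distribute the clauses likewise; this defines the sites. The occurrences are then the edges of a bipartite multigraph between two copies of $W$, of maximum degree $D\le M/m+3$. By König's theorem it has a proper edge colouring with $D$ colours. Assign the colours to the terminals, at most $\lceil D/m\rceil$ to each.

An occurrence whose variable, colour and clause belong to $s$, $s'$ and $t$, respectively, issues the two requests $(s,s')$ and $(s',t)$. Each ordered pair is requested at most $R=2\lceil D/m\rceil=2M/m^2+O(1)$ times. Serve the requests for $(s,t)$ by connectors, using each $K$ at most $\lceil R\,\mu_{st}(K)\rceil$ times. A vertex is then used at most $Rm^2\gamma+O(1)=2\gamma M+O(1)$ times.

Let $K_x$ be the union of the connectors that serve the occurrences of $x$. It is open and connected, and contains the sites of the clauses in which $x$ occurs. ∎

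**Proof of Theorem 6.** By the sparsification lemma (Impagliazzo et al. 2001) and the usual replacement of a variable by a cycle of equivalent copies, ETH gives a $\delta>0$ with the following property. Satisfiability of sparse formulas with $M$ occurrences cannot be decided in time $O(2^{\delta M})$.

From such a formula $\varphi$ we construct in polynomial time a conforming program with unit size at most $5\gamma M+O(1)$, whose consistency decides $\varphi$. This gives $e(G)\ge\delta/(5\gamma)$. Take connectors and sites from Proposition 4.

*Flow in the guess frame.* For each variable $x$, take a fresh copy of the program of Proposition 3 for $K_x$ with $r=1$. Read the two values as truth values. At the site of each clause, add a constraint that excludes the falsifying values of the registers there.

Fix a spanning tree of each $K_x$ with respect to adjacency, and require the registers of $x$ at the ends of each tree edge to be equal. These are at most $|U|M$ conditions, each inside the scope of a component. Enforce them by Theorem 5 with $h=2$ and $\varepsilon=\gamma/|U|$.

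The resulting program is normal, and its unit size is at most $4\gamma M+\gamma M+O(1)$. In an answer set, all registers of a variable agree and all clauses are satisfied. Conversely, a satisfying assignment gives an answer set by Proposition 3(b) and Theorem 5(b).

*Flow in the check frame of $C$.* A connector contains an exposed unit, so $C$ is recursive. Use one shared atom $\mathit{sat}$, and atoms $x_0^u,x_1^u$ in each $u\in K_x$. Add the constraint $\leftarrow\mathit{not}\ \mathit{sat}$. In each $u\in C$ place the following rules, for all variables $x$ and $a\in\{0,1\}$:

1. $x_a^u\leftarrow\mathit{sat}$, if $u\in K_x$.
2. $x_a^u\leftarrow x_a^v$, if $u,v\in K_x$ and $(u,v)\in E^+$.
3. $\mathit{sat}\leftarrow x_0^v,\,x_1^{v'}$, if $v,v'\in K_x$ and $(u,v),(u,v')\in E^+$. Here $v=v'$ is allowed.
4. $\mathit{sat}\leftarrow\&\mathit{same}[x_0^v,x_1^v]$, if $v\in K_x$ and $(u,v)\in E^\pm$. The external atom is true if its two inputs have the same truth value.
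5. For each clause with site $v$ and $(u,v)\in E^+$, a rule that derives $\mathit{sat}$ from the atoms of $v$ that represent the values falsifying its literals.

The program conforms to $G$ and has unit size at most $4\gamma M+O(1)$. Its only model is the set $I$ of all atoms, and the reduct for $I$ consists of all non-constraints.

Let $J\subsetneq I$ be a model of the reduct. By rule 1 it does not contain $\mathit{sat}$. By rule 4, each exposed $v\in K_x$ has one of $x_0^v,x_1^v$ in $J$. Since $K_x$ is open, rule 2 extends this to all $v\in K_x$. Every $v\in C$ is the end of a positive edge inside $C$, so by rule 3 no unit has both atoms. Adjacent units of $K_x$ agree, by rule 2 if one depends positively on the other, and by rule 3 otherwise. As $K_x$ is connected, $J$ defines a truth assignment, and it satisfies $\varphi$ by rule 5.

Conversely, the atoms that represent a satisfying assignment form a model $J\subsetneq I$ of the reduct. So the program has an answer set exactly if $\varphi$ is unsatisfiable.

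If the mixed edge in rule 4 is a loop, this rule can be replaced by the fact $x_0^v\vee x_1^v$. The argument is unchanged. ∎

### A.4 The Classification

**Proof of Theorem 1.** Part (a) is Theorem 3 with optimal plans for the fixed graph $G$.

For (b), let $w=w(G)\ge1$. The guess frame or some check frame has width between $w/2$ and $w$. By Corollary 2 it has a flow of congestion $O(L(w)/w)$, and Theorem 6 applies. The programs constructed there are normal for the guess frame. For a check frame they use only $\&\mathit{same}$, and they are ordinary if all mixed edges are loops. If there are no mixed edges, then $w_c(G)=0$ and the guess frame is used. ∎

**Proof of Corollary 1.** If the width is bounded, Corollary 2 computes plans of bounded width in polynomial time, and Theorem 3 applies. If it is unbounded, then $e(G)$ is unbounded on $\mathcal G$ by Theorem 1(b). ∎

**Proof of Theorem 2.** A set that meets all choice cycles has closure $U$, so $w_g(G)\le\tau(G)$. Since $w_c(G)=0$, Theorem 1(a) gives the upper bound.

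For the lower bound, write $\tau^*=\tau^*(G)$ and suppose that $e(G)<e<\tau^*$. By linear programming duality, there are rational weights $p_Z\ge0$ on the choice cycles with total $\tau^*$, such that the cycles through any one unit weigh at most $1$. Let $j=\lfloor\log\binom{2r}{r}\rfloor$. Since $2r/j\to1$ as $r\to\infty$, we can fix $r$ and $\varepsilon>0$ such that
$$\theta=e\Bigl(\frac{2r}{j\tau^*}+\varepsilon\Bigr)<1.$$

Let $\varphi$ be a $k$-CNF with $N$ variables and at most $c'N$ clauses, where $k$ and $c'$ are arbitrary constants. Divide the variables into $\lceil N/j\rceil$ groups of size at most $j$. Assign the groups to choice cycles so that $Z$ receives at most $p_ZN/(j\tau^*)+O(1)$ of them.

For each group, take a fresh copy of the program of Proposition 3 on its cycle, with registers of order $r$. Designate one of these registers, and fix a surjection from its values to the truth assignments of the group. Each clause is now a condition on at most $k$ designated registers, and the scope of the only component is $U$. Enforce the clauses by Theorem 5 with $h=k$ and $\varepsilon/c'$ in place of $\varepsilon$.

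The resulting normal program has an answer set exactly if $\varphi$ is satisfiable. Its unit size is at most $(2r/(j\tau^*)+\varepsilon)N+O(1)$. So $\varphi$ can be decided in time $2^{\theta N}N^{O(1)}$, where $\theta$ depends on neither $k$ nor $c'$.

By the sparsification lemma, an arbitrary $k$-CNF reduces to at most $2^{(1-\theta)N/2}$ such formulas, in time that exceeds this number by a polynomial factor. Hence $k$-SAT is decidable in time $2^{(1+\theta)N/2}N^{O(1)}$ for every $k$, which contradicts SETH. ∎
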